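# Tight Bounds for Parallel Convex Optimization over $\ell_p$ and Schatten Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the dimension $d$ must be before $K$ parallel oracle queries per round stop helping in convex optimization. For every $\ell_p$ geometry and every Hölder exponent of the gradient, we determine the randomized round complexity up to factors logarithmic in the dimension and accuracy, whenever it is at most $\sqrt{d/\ln K}$. The lower bounds hold for every $K$, and the matching algorithms work for every $K$ above a fixed polynomial. In particular, for smooth objectives and $p\ge 4/3$, accelerated sequential methods remain optimal for nearly $\sqrt d$ rounds. For $p<4/3$, parallel methods overtake them after about $d^{2-2/p}$ rounds. We also obtain tight bounds for Schatten norms of $n\times n$ matrices, up to nearly $n$ rounds. For the nuclear norm, parallelism gives no polynomial speedup in this range, at any level of smoothness up to a Lipschitz gradient.

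## 1 Introduction

A first-order method must wait for one gradient before it knows where to request the next. Nemirovski [Nem94] proposed measuring this obstacle by the number of rounds needed when $K$ points can be queried at once.

Diakonikolas and Guzmán [DG18] showed that, in most $\ell_p$ and Schatten settings, this number is nearly the sequential complexity once the dimension is a sufficiently large polynomial in the inverse accuracy. In low dimensions, parallel queries can help [DBW12, BJL+19]. This raises the question:

*In which dimensions can parallel queries beat sequential methods, and by how much?*

### 1.1 Our Results

The space is either $\ell_p^d$ or the space $\mathrm{Sch}_p$ of $n\times n$ matrices, in which case $d=n^2$. The objective has a $\kappa$-Hölder gradient, so $\kappa=0$ is the nonsmooth case and $\kappa=1$ is the smooth case. Let $q=p/(p-1)$ and $L=\ln(dK/\gamma)$, where $\gamma$ is a confidence parameter. The sequential rate is

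$$S(\varepsilon)=\varepsilon^{-1/\left(\kappa+\frac{1+\kappa}{\max\{p,2\}}\right)},$$

with $S=\infty$ if $(p,\kappa)=(\infty,0)$. Define also

$$P(\varepsilon)=\begin{cases}(d/L)^{1/3}\,\varepsilon^{-2/(3+3\kappa)}& \ell_p\text{ or }\mathrm{Sch}_p,\ p\ge2,\\ \big(d^{(1+\kappa)/q}L^{-\kappa}/\varepsilon\big)^{2/(1+5\kappa)}&\ell_p,\ p<2,\\ \infty&\mathrm{Sch}_p,\ p<2,\end{cases}\qquad D=\begin{cases}\sqrt{d/L}&\ell_p,\\ n/L&\mathrm{Sch}_p.\end{cases}$$

**Main Theorem.** *There is a universal constant $C$ such that the following hold for all $p\in[1,\infty]$, $\kappa\in[0,1]$, $d\ge2$, $K\ge1$, $\gamma\in(0,1/2)$ and $\varepsilon\in(0,1/C)$.*

1. *Consider a randomized $K$-parallel algorithm with a local oracle that uses fewer than*
$$\big\lfloor\min\{S(C\varepsilon),\ P(C\varepsilon),\ D/C\}\big\rfloor$$
*rounds. On some objective, it finds an $\varepsilon$-solution with probability at most $\gamma$.*
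2. *If $K\ge(d/(\varepsilon\gamma))^C$, a first-order algorithm finds an $\varepsilon$-solution with probability at least $1-\gamma$ in $(1+P(\varepsilon))\ln^C(d/\varepsilon)$ rounds.*

Sequential methods need $\tilde O(S)$ queries [NY83, NN85, dGJ18]. Hence, for $K$ as in Part 2, **the complexity is $\tilde\Theta(\min\{S,P\})$ whenever this minimum lies between a constant and $D$.**

The theorem also gives the dimension threshold. Solving $\min\{P,D\}\ge S$ for polynomial $K$, and ignoring logarithms, shows that $\Omega(S)$ rounds are needed as soon as $d\ge S^\alpha$, where

$$\alpha=\max\Big\{2,\ \ 3-\frac2p-\frac{2\kappa}{1+\kappa},\ \ \frac{\kappa q}{1+\kappa}\Big\}.$$

The last entry is omitted for matrices and for $\kappa=0$. If $\alpha>2$, this exponent is optimal, since Part 2 gives a polynomial speedup at any smaller one.

| Space | $\kappa$ | $S$ | Dimension in [DG18] | Dimension here |
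|---|---|---|---|---|
| $\ell_p$, $1<p\le2$ | $0$ | $\varepsilon^{-2}$ | $S^{3q/2}$ | $S^2$, also for $p=1$ |
| $\ell_p$, $2<p<\infty$ | $0$ | $\varepsilon^{-p}$ | $S^{3+2/p}$ | $S^{3-2/p}$ (optimal) |
| $\ell_p$, $1<p<4/3$ | $1$ | $\varepsilon^{-1/2}$ | none | $S^{q/2}$ (optimal) |
| $\ell_p$, $4/3\le p<2$ | $1$ | $\varepsilon^{-1/2}$ | none | $S^2$ |
| $\ell_p$, $p\ge2$ | $1$ | $\varepsilon^{-p/(p+2)}$ | $S^{3+2/p}$ | $S^2$ |
| $\ell_\infty$ | $(0,1)$ | $\varepsilon^{-1/\kappa}$ | $S^3$ | $S^{(3+\kappa)/(1+\kappa)}$ (optimal) |
| $\mathrm{Sch}_1$ | $[0,1]$ | $\varepsilon^{-2/(1+3\kappa)}$ | none | $S^2$ |
| $\mathrm{Sch}_\infty$ | $1$ | $\varepsilon^{-1}$ | $S^6$ | $S^2$ |

*Table 1: The dimension $d$ from which the sequential rate is proved unimprovable, with logarithms omitted.*

Part 1 also removes the factor $1/\ln d$ in the main theorem of [DG18]. We do not determine the complexity when $\min\{S,P\}>D$.

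### 1.2 Overview of the Techniques

As in [Nem94], the hard objective combines $M$ pieces $\phi_1,\dots,\phi_M$, each built from a random direction $v_i$. Round $t$ reveals only $v_t$, provided that no later piece exceeds $\phi_t$ by more than about $1/M$ at any query.

**Main Ideas for $p\le2$.** Linear pieces are exposed by sparse queries. We use pieces whose conjugates are quadratics centered at $v_i$. Their values depend on $v_i$ through a squared distance, so Gaussian concentration applies, in the spirit of [Mau91]. Letting the quadratic coefficient grow slowly with $i$ absorbs the fluctuations at every query. We then minimize over the other directions with an $\ell_1$ penalty. This creates a common low point and gives unknown directions a zero coefficient, as in the analysis of the Lasso [Wai19].

**Main Ideas for $p\ge2$.** We use disjointly supported directions, as in [DG18]. We add a *wall*, an idea of [BJL+19]: a function that dominates at queries far from the known directions. Our wall is smooth, and we clip the pieces to control the few large coordinates that it tolerates.

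**Main Ideas for the Upper Bounds.** We run an accelerated level method [Lan15] with cuts taken at random points. A change of measure, as in [BJL+19], shows that the sampled cuts also describe the objective near the next iterate. For $p<2$, the noise is Poisson and adapts to the iterates.

### 1.3 Related Work

**Lower Bounds for Parallel Convex Optimization.** Nemirovski [Nem94] proved the bound $\tilde\Omega(d^{1/3}\ln(1/\varepsilon))$ in $\ell_\infty$. Euclidean bounds appear in [BS18, WWS+18]. For $p=2$ and $\kappa=0$, Bubeck et al. [BJL+19] reached $\tilde\Omega(\min\{\varepsilon^{-2},\sqrt d\})$.

The closest recent work is by Nie, Shyam and Bullins [NSB26]. Using random blocks and a wall, they prove $\tilde\Omega(\min\{\varepsilon^{-p},d^{p/(3p-2)}\})$ for $\kappa=0$ and $2\le p<\infty$, with queries confined to a subset of the ball. We obtain this exponent with unrestricted queries, as one case of the Main Theorem.

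For smooth objectives, Contreras, Guzmán and Martínez-Rubio [CGM24] extend the softmax construction of [GKNS21] to general norms in high dimension. Dorn [Dor26] obtains the Euclidean smooth rate in dimension $\tilde O(S^3)$.

**Upper Bounds.** For $\kappa=0$, the bound $\tilde O(d^{1/3}\varepsilon^{-2/3})$ is known for $p=2$ [BJL+19] and $p=\infty$ [CGJS23]. For $2\le p<\infty$, [NSB26] gives $\tilde O(d^{p/(2p+2)}\varepsilon^{-p/(p+1)})$ with a weaker, stochastic oracle.

**A Correction for $p=1$.** For $p=\kappa=1$, Part 2 gives $\tilde O(\varepsilon^{-1/3})$ rounds. The lower bounds $\tilde\Omega(\varepsilon^{-2/5})$ and $\tilde\Omega(\varepsilon^{-1/2})$ stated in [DG18] and [CGM24] therefore cannot hold when queries outside the ball are allowed. The reduction for $p<2$ in [DG18] divides the accuracy by a radius $r$ where $r^{1+\kappa}$ is required. We have not traced the discrepancy with [CGM24]. Our proofs use neither statement.

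### 1.4 Notation and Preliminaries

**Spaces and Functions.** For vectors we put $n=d$. We write $\|\cdot\|$ for the norm of the space, $\|\cdot\|_*$ for its dual and $\mathcal B$ for its unit ball. For matrices, $\|\cdot\|_2$ is the Frobenius norm and $\|\cdot\|_\infty$ is the spectral norm. Objectives are convex functions $f:\mathbb R^d\to\mathbb R$ whose subgradients satisfy
$$\|\nabla f(x)-\nabla f(y)\|_*\le\|x-y\|^\kappa.$$
The letters $c,C$ denote universal constants that may change between occurrences. Tildes hide powers of $\ln(d/\varepsilon)$ and constants depending on $p,\kappa$.

**Algorithms and Oracles.** An oracle is *local* if its answer at $x$ depends only on the germ of $f$ at $x$. In each round, an algorithm chooses at most $K$ points of $\mathbb R^d$, as a measurable function of its seed and earlier answers. An $\varepsilon$-solution is a point $x\in\mathcal B$ with $f(x)\le\min_{\mathcal B}f+\varepsilon$.

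Our lower bounds allow arbitrary outputs, so they apply to every feasible set containing $\mathcal B$. Our algorithms may query outside $\mathcal B$.

### 1.5 Organization of the Paper

Section 2 gives a general lower bound, Section 3 applies it, and Section 4 presents the algorithm. Appendix A lists standard facts, and Appendices B–D contain the proofs.

## 2 General Complexity Bound

Fix an integer $M\ge1$ and put $\theta=1/(16M)$.

**Theorem 2.1.** *Let $W,\phi_1,\dots,\phi_M$ be random convex differentiable functions. Let $(\mathcal G_t)_{t=0}^M$ be a filtration, and let $W^t,\phi_1^t,\dots,\phi_t^t$ be $\mathcal G_t$-measurable random functions. Assume the following.*

*(a) With probability at least $1-\gamma/4$, we have $\|\nabla\phi_i\|_*\le G$ and $\|\nabla W\|_*\le G_0$ everywhere, and all these gradients are $\kappa$-Hölder with constant $\Lambda$.*

*(b) With probability at least $1-\gamma/4$, some $x^*$ with $\|x^*\|\le R$ satisfies $W(x^*)\le1/8$ and $\max_i\phi_i(x^*)\le-7/8$.*

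*(c) For each $t\in[M]$ and each $\mathcal G_{t-1}$-measurable $x$, with probability at least $1-\gamma/(2MK)$, condition (c1) holds together with (c2) or (c3):*

- *(c1) near $x$, $W=W^t$ and $\phi_i=\phi_i^t$ for all $i\le t$;*
- *(c2) $\phi_t(x)\ge-1/4$, and $\phi_j(x)<\phi_t(x)+\theta$ for all $j>t$;*
- *(c3) $W(x)\ge5$, and $\phi_j(x)<W(x)-4$ for all $j>t$.*

*Put $\mu=R^{1+\kappa}(\Lambda+G^{1+\kappa}M^\kappa+G_0^{1+\kappa})$. If $\varepsilon\le c/\mu$, there is a distribution of objectives on which every $K$-parallel algorithm with fewer than $M$ rounds succeeds with probability at most $\gamma$.*

The next lemma supplies (c1). Given vectors $v_1,\dots,v_M$, write $Vy=\sum_i y_iv_i$. For a convex differentiable $\Psi$ and $I\subseteq[M]$, define
$$\Psi^I(x)=\min_{y\in[-1,1]^I}\big\{\Psi(x-Vy)+\theta\|y\|_1\big\}.$$

**Lemma 2.2.**

1. *The function $\Psi^I$ is convex and continuously differentiable, and $\nabla\Psi^I(x)=\nabla\Psi(x-Vy)$ for every minimizer $y$. The Hölder constant of $\nabla\Psi^I$ is at most four times that of $\nabla\Psi$.*
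2. *If $I\subseteq I'$ and $|\langle\nabla\Psi^I(x),v_j\rangle|<\theta$ for all $j\in I'\setminus I$, then $\Psi^{I'}=\Psi^I$ near $x$.*

## 3 Lower Bounds over $\ell_p$ and Schatten Balls

Choose a large universal constant $C_0$, and then a sufficiently larger one $C_1$. Throughout this section, $M\le D/C_1$. Thus $d\ge C_1^2M^2L$, and for matrices also $n\ge C_1ML$. The low point is always $x^*=-\sum_iv_i$.

### 3.1 Bounds for $1\le p\le2$

Let $\mathcal C=\{g:\|g\|_\infty\le3\sqrt{d/n}\}$, and let $\Pi$ be the Euclidean projection onto $\mathcal C$. Let $v_1,\dots,v_M$ be the images under $\Pi$ of independent standard Gaussian vectors. Put $\sigma=1/(C_0M^2L)$ and $\sigma_i=\sigma(1+i/M)$, and define
$$\Psi_i(u)=\max_{g\in\mathcal C}\Big\{\frac4d\langle g,u\rangle-\sigma_i\|g-v_i\|_2^2\Big\},\qquad \phi_i=\Psi_i^{[M]\setminus\{i\}},\qquad W=0.$$

**Theorem 3.1.** *These functions satisfy the assumptions of Theorem 2.1. For matrices, $\mu\le CM^{(1+3\kappa)/2}$. For vectors,*
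$$\mu\le C\big(M^{(1+3\kappa)/2}+M^{(1+5\kappa)/2}L^\kappa d^{-(1+\kappa)/q}\big).$$

### 3.2 Bounds for $p\ge2$

Given a symmetric convex body $\mathcal D$ inside the Euclidean ball of radius $a$, define the wall by
$$\Phi(u)=\max_{g\in\mathcal D}\big\{24\langle g,u\rangle-\|g\|_2^2/a^2\big\},\qquad W=\Phi^{[M]}.$$

**Vectors.** Give each coordinate an independent uniform label in $[2M]$ and an independent random sign. Let $v_i$ carry these signs on the coordinates labeled $i$ and vanish elsewhere. Put
$$b=2M/d,\qquad s=C_0ML,\qquad \tau=1/(bs)\ge2,\qquad a=b\sqrt s,$$
and $\mathcal D=\{g:\|g\|_\infty\le b,\ \|g\|_2\le a\}$. With $z_i=bv_i$, define
$$\phi_i(x)=\max_{\|g\|_\infty\le b,\ \|g-z_i\|_1\le2bs}\Big\{\langle g,x\rangle-\tau\|g-z_i\|_1-\frac{\tau}{2b}\|g-z_i\|_2^2\Big\}.\tag{3.1}$$

**Matrices.** Put $k=\lfloor n/(2M)\rfloor\ge L$. Let $A_i$ and $B_i$ be the $i$th blocks of $k$ columns of two independent Haar orthogonal matrices. Set $v_i=A_iB_i^\top$ and $\phi_i(x)=\langle v_i,x\rangle/k$. Let $\mathcal D$ be the Frobenius ball of radius $a=C_0\sqrt{L/k}/(n\theta)$.

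**Theorem 3.2.** *Both constructions satisfy the assumptions of Theorem 2.1, with*
$$\mu\le C\big(M^{\kappa+(1+\kappa)/p}+(M^3L/d)^{(1+\kappa)/2}\big).$$

**Proof of the Main Theorem, Part 1.** Let $M$ be the stated integer, which we may assume is positive. The conditions $M\le S(C\varepsilon)$ and $M\le P(C\varepsilon)$ bound the first and second terms, respectively, in Theorems 3.1 and 3.2 by $1/(C\varepsilon)$. When $S=\infty$, the first term is $1$ and we use $\varepsilon<1/C$. For a large enough constant in the Main Theorem, Theorem 2.1 applies. ∎

## 4 Matching Upper Bounds

Let $Q$ be a compact convex subset of the unit ball of some norm, in dimension at most $2d$. Write $l_x(y)=f(x)+\langle\nabla f(x),y-x\rangle$. We use only the inequalities
$$0\le f(y)-l_x(y)\le\|y-x\|^{1+\kappa}.\tag{4.1}$$
Fix a continuous strictly convex $\omega$ whose values on $Q$ differ by at most $\bar\omega$. Fix also a level $\lambda\ge\min_Qf$, an integer $T$ and a step $\eta\in(0,1]$, and put $\delta=\bar\omega/T$.

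**The method.** Query a point $o\in Q$ and set $Q_0=\{z\in Q:l_o(z)\le\lambda\}$. Let $z_t$ denote the minimizer of $\omega$ on $Q_t$, and let $x_0=z_0$. For $t=0,\dots,2T-1$:

1. Query $J$ independent points $X$ drawn from a distribution $\nu_t$, which may depend on the past.
2. Obtain $Q_{t+1}$ from $Q_t$ by adding all the constraints $l_X(z)\le\lambda$.
3. If $\omega(z_{t+1})-\omega(z_t)\le\delta$, call the step *serious* and set $x_{t+1}=(1-\eta)x_t+\eta z_{t+1}$. Otherwise set $x_{t+1}=x_t$.

Define the *cost* of a centered random vector $\xi$ by $e(\xi)=\sup_x[\mathbb Ef(x+2\xi)-f(x)]$.

**Proposition 4.1.** *Fix a run of the method. Suppose there are auxiliary random vectors with the following properties.*

*(A) $\xi_0,\dots,\xi_{2T}$ are the partial sums of independent centered vectors whose costs total at most $\mathcal E$.*

*(B) For each serious $t$, there is a centered $\zeta_t$, independent of $\xi_t$, with $e(\zeta_t)\le\eta\mathcal E$. The law of $x_{t+1}+\xi_t+\zeta_t$ has a density with respect to $\nu_t$ whose second moment under $\nu_t$ is at most $\sqrt J$.*

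*Put $\pi_t=\nu_t\{X:l_X(z_{t+1})>\lambda\}$ and $\rho=J^{1/4}\max_t\sqrt{\pi_t}$. Then*
$$f(x_{2T})\le\lambda+4e^{-\eta T}+3\mathcal E+4\rho.$$

Appendix D chooses the distributions $\nu_t$ and deduces Part 2 of the Main Theorem.

## 5 Conclusion

Up to $D$ rounds, the parallel complexity is the smaller of two explicit rates, for every $p$ and $\kappa$. Smoothness extends the range in which sequential methods are optimal when $p>2$, and shrinks it when $p$ is close to $1$. The second effect is absent for matrices.

Our proofs do not cover the range beyond $D$ rounds, so they do not show in general that the threshold $d\approx S^2$ is necessary when $\alpha=2$. They also leave open whether the upper bounds can be attained using only feasible queries.

## A Additional Background

**(F1) Bernstein's inequality** [Wai19]. If $Y_k$ are independent, $|Y_k|\le B$ and $\sum_k\mathbb EY_k^2\le\Sigma$, then
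$$\mathbb P\Big[\Big|\sum_k(Y_k-\mathbb EY_k)\Big|\ge r\Big]\le2e^{-c\min\{r^2/\Sigma,\ r/B\}}.$$

**(F2) Gaussian concentration** [Wai19]. A standard Gaussian vector lies within distance $r$ of a given closed set of measure at least $1/2$, except with probability $e^{-r^2/2}$. A standard Gaussian $n\times n$ matrix has spectral norm at most $2\sqrt n+r$, except with the same probability.

**(F3) Random frames** [Mec19, Chapter 5]. A function of a uniform orthonormal $k$-frame in $\mathbb R^m$, $k<m$, that is 1-Lipschitz in the Frobenius norm deviates from its mean by more than $r$ with probability at most $2e^{-cmr^2}$.

**(F4) Entropy projections** [Csi75]. If $z$ minimizes $\omega(z)=\sum_kz_k\ln z_k$ on a closed convex subset of the simplex, then every $z'$ in that subset satisfies
$$\|\sqrt{z'}-\sqrt z\|_2^2\le\mathrm{KL}(z'\|z)\le\omega(z')-\omega(z).$$

**(F5) Sampled constraints** [CC05]. Minimize a continuous strictly convex function on a compact convex subset of $\mathbb R^m$, subject to $J$ i.i.d. half-space constraints that are always jointly feasible. The solution violates a fresh constraint with probability at most $m/(J+1)$. Indeed, by Helly's theorem at most $m$ of the $J+1$ constraints change the optimum when removed, and the constraints are exchangeable.

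## B Omitted Proofs from Section 2

### B.1 A Smooth Maximum

Let $\chi(u)=u$ for $u\ge1$ and $\chi(u)=e^{u-1}$ otherwise. Define $a\vee_rb=b+r\chi((a-b)/r)$. This function is convex, differentiable and nondecreasing in $(a,b)$. It equals $a$ if $a\ge b+r$, and it lies between $\max\{a,b\}$ and $\max\{a,b+r\}$. Set
$$H(y_1)=y_1,\qquad H(y_1,\dots,y_t)=y_1\vee_\theta\big(H(y_2,\dots,y_t)-2\theta\big).$$

**Lemma B.1.** *The function $H$ is convex, its gradient is a probability vector, and:*

1. *$\max_i(y_i-2\theta i)\le H(y)\le\max_iy_i$.*
2. *If $y_j<y_i+\theta$ for all $j>i$, then $H(y_1,\dots,y_t)=H(y_1,\dots,y_i)$ for all $t\ge i$.*
3. *$\|\nabla H(y)-\nabla H(y')\|_1\le4\|y-y'\|_\infty/\theta$.*

*Proof.* Convexity and Part 1 follow by induction. In Part 2, Part 1 gives $H(y_{i+1},\dots,y_t)-2\theta<y_i-\theta$, so $H(y_i,\dots,y_t)=y_i$.

By the chain rule, $\nabla H(y)$ is the law of the first success in independent trials with success probabilities
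$$p_i=\chi'\big((y_i-H(y_{i+1},\dots,y_t)+2\theta)/\theta\big)\quad(i<t),\qquad p_t=1.$$
In particular, $H$ is 1-Lipschitz in $\ell_\infty$. Since $\ln\chi'$ is 1-Lipschitz, the probabilities $p_i'$ for $y'$ satisfy
$$|p_i-p_i'|\le\frac{2\|y-y'\|_\infty}{\theta}\max\{p_i,p_i'\}.$$
Couple the two sequences using common uniform variables. At the first trial where either succeeds, only one does so with conditional probability at most $2\|y-y'\|_\infty/\theta$. This bounds the total variation distance and proves Part 3. ∎

### B.2 Proof of Theorem 2.1

Define
$$F=(W-3)\vee_1H(\phi_1,\dots,\phi_M),\qquad F^t=(W^t-3)\vee_1H(\phi_1^t,\dots,\phi_t^t).$$

**Regularity.** The function $F$ is convex. Under (a), with $r=\|x-x'\|$, the chain rule and Lemma B.1 give
$$\|\nabla F(x)-\nabla F(x')\|_*\le\Lambda r^\kappa+G\min\{2,4Gr/\theta\}+(G+G_0)\min\{1,(G+G_0)r\}.$$
Since $\min\{1,u\}\le u^\kappa$, the function $f(x)=F(Rx)/(C\mu)$ is an admissible objective. If (a) fails, take $f=0$. It suffices to prove a constant optimality gap for $F$ on $R\mathcal B$.

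**Upper bound on the optimum.** Under (b), monotonicity gives $F(x^*)\le-7/8+e^{-3}<-3/4$.

**One query.** Suppose that the event in (c) occurs. We claim that $F=F^t$ near $x$ and that $F(x)\ge-3/8$. Note that the strict inequalities in (c2) and (c3) persist near $x$.

Under (c2), Lemma B.1(2) applies with $i=t$, and $F(x)\ge\phi_t(x)-2\theta M\ge-3/8$.

Under (c3), we have $F(x)\ge W(x)-3>0$. If $\max_i\phi_i(x)$ is attained at some $i\le t$, apply Lemma B.1(2) with that $i$. Otherwise every $\phi_i(x)$ is below $W(x)-4$, so both $F$ and $F^t$ equal $W-3$ near $x$.

**Lower bound on the output.** We use the usual simulation argument [WWS+18, BJL+19]. Fix the seed, and regard the output as a query in round $M$. Answer round $t$ using the germs of $F^t$. If the algorithm is undefined on the resulting history, let it query $0$.

The simulated queries of round $t$ are $\mathcal G_{t-1}$-measurable. By a union bound, with probability at least $1-\gamma$, the events in (a) and (b) occur and the event in (c) occurs at every simulated query. By the claim and induction on $t$, the simulated and actual runs then coincide. The output has gap greater than $3/8$. ∎

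### B.3 Proof of Lemma 2.2

Partial minimization preserves convexity. Let $y$ be a minimizer at $x$, and put $g=\nabla\Psi(x-Vy)$. The differentiable function $\Psi(\cdot-Vy)+\theta\|y\|_1$ majorizes $\Psi^I$ and touches it at $x$. Hence $\Psi^I$ is differentiable at $x$ with gradient $g$. A differentiable convex function has a continuous gradient.

Let $\Lambda$ be the Hölder constant of $\nabla\Psi$, and let $g'=\nabla\Psi^I(x')$. For $\|h\|=r=\|x-x'\|$,
$$\begin{aligned}\Psi^I(x')+\langle g',h\rangle\le\Psi^I(x'+h)&\le\Psi^I(x)+\langle g,x'-x+h\rangle+\Lambda(2r)^{1+\kappa}\\&\le\Psi^I(x')+\langle g,h\rangle+4\Lambda r^{1+\kappa}.\end{aligned}$$
Maximizing over $h$ proves Part 1.

In Part 2, the strict inequalities persist near $x$. At each such point, a minimizer for $I$, padded with zeros, satisfies the first-order optimality conditions for $I'$. ∎

## C Omitted Proofs from Section 3

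Here "w.h.p." means with failure probability at most $CM^2e^{-8L}$. This is below $\gamma/(4MK)$, because $d\ge C_1^2M^2$.

### C.1 Proof of Theorem 3.1

Let $\mathcal G_t$ be generated by $v_1,\dots,v_t$. Put $\phi_i^t=\Psi_i^{[t]\setminus\{i\}}$ and $W^t=0$.

Let $v$ be an independent copy of $v_1$. It is symmetric, and every $g\in\mathcal C$ has $\|g\|_2\le3\sqrt d$. Since $\Pi$ is 1-Lipschitz, (F2) shows that for every closed set $A$,
$$\mathbb P[v\in A]\ge1/2\quad\Longrightarrow\quad\mathbb P\big[\operatorname{dist}(v,A)>4\sqrt L\big]\le e^{-8L}.\tag{C.1}$$
Applying this to half-spaces, for fixed $g\in\mathcal C$ we have, except with probability $2e^{-8L}$,
$$\frac4d|\langle g,v\rangle|\le48\sqrt{L/d}<\theta.\tag{C.2}$$

**Assumption (b).** W.h.p., $\|v_i\|_2^2\ge d/4$ for all $i$. For vectors, this holds because each coordinate has magnitude at least $1$ with probability above $0.3$. For matrices, w.h.p. $\Pi$ leaves the Gaussian matrix unchanged by (F2), and the same count applies.

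Taking $y_j=-1$ for $j\ne i$, and dropping the constraint $g\in\mathcal C$, gives
$$\phi_i(x^*)\le\Psi_i(-v_i)+\frac1{16}\le-\frac4d\|v_i\|_2^2+\frac{4\|v_i\|_2^2}{\sigma d^2}+\frac1{16}\le-\frac{15}{16}+\frac{36}{\sigma d}\le-\frac78.$$
By (C.2), w.h.p. $\|x^*\|_2^2\le9Md+M^2d\theta/4\le16Md$. So we may take $R=4\sqrt{Md}\,n^{1/p-1/2}$.

**Assumption (c).** Let $x$ be $\mathcal G_{t-1}$-measurable. Each $\nabla\phi_i^t(x)$ lies in $\frac4d\mathcal C$ and is independent of $v_j$ for $j>t$. So (C.2) and Lemma 2.2 give (c1) w.h.p.

To prove (c2), condition on $\mathcal G_{t-1}$. For real $i\in[1,M+1]$, define
$$\Gamma_i(v)=\min_{y\in[-1,1]^{t-1}}\max_{g\in\mathcal C}\Big\{\frac4d\langle g,x-Vy\rangle-\sigma_i\|g-v\|_2^2+\theta\|y\|_1\Big\}.$$
Then $\phi_j(x)\le\Gamma_j(v_j)$ for $j>t$, and (c1) gives $\phi_t(x)=\Gamma_t(v_t)$.

For $0<\alpha<\alpha'$ and real $u,r$, we have $\alpha(u+r)^2\le\alpha'u^2+\alpha\alpha'r^2/(\alpha'-\alpha)$. Consequently, if $j\ge i+1/2$ and $\|v-v'\|_2\le4\sqrt L$, then
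$$\Gamma_j(v')\le\Gamma_i(v)+288\,\sigma ML\le\Gamma_i(v)+\theta/4.$$
Let $m$ be a median of $\Gamma_{t+1/2}(v)$. Apply (C.1) to the sets $\{\Gamma_{t+1/2}\ge m\}$ and $\{\Gamma_{t+1/2}\le m\}$. Except with probability $2e^{-8L}$,
$$\Gamma_t(v)\ge m-\theta/4,\qquad\Gamma_j(v)\le m+\theta/4\quad(t+1\le j\le M+1).\tag{C.3}$$

We next bound $m$ from below. By symmetry, there is a $v$ such that (C.3) holds for both $v$ and $-v$, and (C.2) holds for $g=v_1,\dots,v_{t-1}$. Choosing $g=\pm v$ gives $\Gamma_{t+1}(\pm v)\ge\pm\frac4d\langle v,x\rangle$. One of these two numbers is nonnegative, so $m\ge-\theta/4$.

Applying (C.3) to $v_t,\dots,v_M$ now gives (c2) w.h.p.

**Assumption (a).** We have
$$\nabla\Psi_i(u)=\frac4d\,\Pi\Big(v_i+\frac{2u}{\sigma_id}\Big).$$
So we may take $G=12d^{-1/2}n^{1/q-1/2}$, which gives $GR=48\sqrt M$. This contributes $CM^{(1+3\kappa)/2}$ to $\mu$.

For vectors, $\Pi$ acts coordinatewise. A displacement $h$ changes coordinate $k$ of the gradient by at most $\frac{24}d(|h_k|/(\sigma d))^\kappa$. Also,
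$$\big\||h|^\kappa\big\|_q\le\max\{1,d^{1-(1+\kappa)/p}\}\,\|h\|_p^\kappa.$$
By Lemma 2.2 and $\sigma d\ge1$,
$$\Lambda R^{1+\kappa}\le CM^{\frac{1+\kappa}2}(\sigma d)^{-\kappa}\max\{1,d^{\frac{1+\kappa}p-1}\}\le CM^{\frac{1+\kappa}2}\Big(1+(M^2L)^\kappa d^{-\frac{1+\kappa}q}\Big).$$

For matrices, $\nabla\Psi_i$ is Lipschitz with constant $\Lambda_1=8/(\sigma d^2)$ in the Frobenius norm, and hence from $\mathrm{Sch}_p$ to $\mathrm{Sch}_q$. Since $R^2\le16Mn^3$, we have $\Lambda_1R^2\le CM^3L/n\le CM^2$. Therefore
$$\Lambda R^{1+\kappa}\le4(2GR)^{1-\kappa}(\Lambda_1R^2)^\kappa\le CM^{(1+3\kappa)/2}.\qquad∎$$

### C.2 Proof of Theorem 3.2

Let $\mathcal G_t$ be generated by $v_1,\dots,v_t$ for vectors, and by the first $t$ pairs of blocks for matrices. Put $W^t=\Phi^{[t-1]}$ and $\phi_i^t=\phi_i$.

**Assumption (b).** In both cases $\|x^*\|_\infty\le1$, so we take $R=n^{1/p}$. Also, $W(x^*)\le\Phi(0)+\theta M=1/16$.

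For matrices, $\phi_i(x^*)=-1$. For vectors, (3.1) equals $\langle z_i,x\rangle$ when $\|x\|_\infty\le\tau$, so $\phi_i(x^*)=-\|z_i\|_1$. This norm has mean $1$, and by (F1) it lies in $[7/8,2]$ w.h.p.

**Assumption (a).** The gradient $\nabla\Phi(u)$ is $24$ times the projection of $12a^2u$ onto $\mathcal D$. In the Euclidean norm, it is therefore bounded by $24a$ and is $288a^2$-Lipschitz.

The gradient of (3.1) is its maximizer. This lies in $z_i+2\mathcal D$, because $\|g-z_i\|_2^2\le2b\cdot2bs$. By strong concavity, it is Lipschitz with constant $b/\tau=a^2$. For matrices, $\nabla\phi_i$ is constant.

All these gradients thus have Euclidean Hölder constant at most $Ca^{1+\kappa}$. Since $\|h\|_2\le n^{1/2-1/p}\|h\|$,
$$R^{1+\kappa}(\Lambda+G_0^{1+\kappa})\le C(a^2n)^{(1+\kappa)/2}\le C(M^3L/d)^{(1+\kappa)/2}.$$
For vectors, $\|\nabla\phi_i\|_\infty\le b$ and w.h.p. $\|\nabla\phi_i\|_1\le2+2bs\le3$, so $G=3b^{1/p}$ is valid. For matrices, $G=k^{-1/p}$. In both cases $GR\le CM^{1/p}$, which gives the stated bound on $\mu$.

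**Reduction of assumption (c).** Let $N(u)=\max_{g\in\mathcal D}\langle g,u\rangle$, so that $\Phi\ge24N-1$. Condition on $\mathcal G_{t-1}$. Let $y$ be a minimizer defining $w=W^t(x)$, and put $u=x-Vy$ and $g=\nabla W^t(x)/24\in\mathcal D$. Then $N(u)\le(w+1)/24$.

We show below that w.h.p., for all $j\ge t$:

- (i) $24|\langle g,v_j\rangle|<\theta$;
- (ii) $-N(u)\le\phi_j(x)\le3N(u)$;
- (iii) if $N(u)\le1/4$, then $\phi_j(x)<\phi_t(x)+\theta$.

Statement (i) and Lemma 2.2 give (c1). If $w\ge5$, then (ii) gives $\phi_j(x)\le(w+1)/8<w-4$, which is (c3). If $w<5$, then $N(u)\le1/4$, and (ii) and (iii) give (c2).

**Vectors.** Let $U$ be the set of coordinates with label at least $t$. For $j\ge t$, the vector $v_j$ vanishes off $U$. Its entries on $U$ are independent, symmetric and nonzero with probability at most $1/M$, and its law does not depend on $j$. Moreover, $x=u$ on $U$, and $\|Vy\|_\infty\le1$.

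For (i), the summands of $\langle g,v_j\rangle$ are bounded by $b\le1/s$ and have total variance at most $b^2s/M\le1/(sM)$. By (F1), the failure probability is at most $2e^{-cs/M}\le2e^{-8L}$.

For (ii), the feasible set in (3.1) contains $z_j$ and lies in $z_j+2\mathcal D$. The $\ell_1$ penalty absorbs the contribution of $Vy$, since $\|Vy\|_\infty\le\tau$. Hence
$$\langle z_j,u\rangle\le\phi_j(x)\le\langle z_j,u\rangle+2N(u).$$
By duality, there is a decomposition $u=u'+u''$ with $N(u)=b\|u'\|_1+b\sqrt s\|u''\|_2$; this is the interpolation norm used in [Mon90]. Hoeffding's inequality, applied to $u''$, gives $|\langle z_j,u\rangle|\le N(u)$ except with probability $2e^{-s/2}$.

For (iii), put $m_k=\min\{|u_k|/\tau,1\}$. The vector with entries $b\,\mathrm{sign}(u_k)m_k\min\{1,\sqrt s/\|m\|_2\}$ lies in $\mathcal D$. Testing $N(u)$ with it gives
$$\min\{\|m\|_2^2/s,\ \|m\|_2/\sqrt s\}\le1/4,$$
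so $\|m\|_2^2\le s/4$. Thus at most $s$ coordinates satisfy $|u_k|>\tau/2$, and at most $s$ satisfy $|x_k|>\tau$.

Without the $\ell_1$ constraint, the maximizer in (3.1) differs from $z_j$ only where $|x_k|>\tau$, and by at most $2b$ in each such coordinate. It therefore satisfies that constraint, and
$$\phi_j(x)=\sum_k\psi(x_k,z_{jk}),\qquad\psi(r,z)=\max_{|h|\le b}\Big\{hr-\tau|h-z|-\frac\tau{2b}(h-z)^2\Big\}.$$
We have $\psi(r,z)=zr$ for $|r|\le\tau$, and always $b|r|-4b\tau\le\psi(r,z)\le b|r|$. Hence the independent variables $Y_k=\psi(x_k,z_{jk})-\psi(x_k,0)$, $k\in U$, satisfy
$$|Y_k|\le4m_k/s,\qquad\sum_k\mathbb EY_k^2\le4/(sM).$$
By (F1), $\phi_j(x)$ is within $\theta/3$ of its mean, except with probability $2e^{-cs/M}$. The mean is the same for all $j\ge t$, which proves (iii).

**Matrices.** For $j\ge t$, the blocks $A_j,B_j$ are independent uniform frames in subspaces of dimension at least $n/2+k$. For a fixed matrix $h$, we have $\mathbb E\|h^\top A_j\|_2^2\le(2k/n)\|h\|_2^2$. Since $k\ge L$, (F3) gives $\|h^\top A_j\|_2\le C\sqrt{k/n}\,\|h\|_2$ w.h.p.

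Apply (F3) again, to the centered linear function $B_j\mapsto\langle h^\top A_j,B_j\rangle$. W.h.p.,
$$|\langle h,v_j\rangle|\le C_0\frac{\sqrt{kL}}n\|h\|_2=k\theta a\|h\|_2.$$
For $h=g$, the right side is at most $C_0^2L/(n^2\theta)<\theta/24$, which proves (i). For $h=u$, the orthogonality of $v_j$ and $Vy$ gives $|\phi_j(x)|\le\theta N(u)$, which proves (ii) and (iii). ∎

## D Omitted Proofs from Section 4

### D.1 Proof of Proposition 4.1

Costs are subadditive over independent summands. For centered $\xi$, convexity and (4.1) give
$$0\le\mathbb Ef(x+\xi)-f(x)\le e(\xi)\le4\,\mathbb E\|\xi\|^{1+\kappa},$$
$$\mathbb E\langle\nabla f(x+\xi),\xi\rangle\le\mathbb E[f(x+2\xi)-f(x+\xi)]\le e(\xi).$$
Every $Q_t$ contains the minimizers of $f$ on $Q$, and $f\le\lambda+4$ on $Q_0$. The values $\omega(z_t)$ are nondecreasing, so at least $T$ steps are serious.

At a serious step, put $\xi=\xi_t+\zeta_t$ and $X=x_{t+1}+\xi$. By (B) and the Cauchy–Schwarz inequality, $\mathbb P[l_X(z_{t+1})>\lambda]\le\rho$. Since $l_X(z_{t+1})\le f(z_{t+1})\le\lambda+4$, we get $\mathbb E\,l_X(z_{t+1})\le\lambda+4\rho$. As $l_X$ is affine,
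$$f(X)=(1-\eta)\,l_X(x_t+\xi)+\eta\,l_X(z_{t+1})+\eta\langle\nabla f(X),\xi\rangle.$$
Write $\Delta_t=\mathbb Ef(x_t+\xi_t)-\lambda$. Taking expectations gives
$$\begin{aligned}\mathbb Ef(x_{t+1}+\xi_t)-\lambda\le\mathbb Ef(X)-\lambda&\le(1-\eta)(\Delta_t+\eta\mathcal E)+\eta(4\rho+\mathcal E+\eta\mathcal E)\\&=(1-\eta)\Delta_t+\eta(2\mathcal E+4\rho).\end{aligned}$$
At every step, replacing $\xi_t$ by $\xi_{t+1}$ adds at most the cost of the increment. Also, $\Delta_0\le4+e(\xi_0)$. Unrolling the recursion and using (A) yields
$$f(x_{2T})-\lambda\le\Delta_{2T}\le4(1-\eta)^T+3\mathcal E+4\rho.\qquad∎$$

### D.2 Proof of the Main Theorem, Part 2

Take $J=\lfloor\sqrt K\rfloor$, so that $\ln J\ge cL$. Take $T\ge\ln(16/\varepsilon)$ and $\eta=\ln(16/\varepsilon)/T$.

After the first query, $\min_Qf$ is known to within $4$. Run $O(1/\varepsilon)$ copies of the method in parallel, with levels spaced by $\varepsilon/4$. Discard a copy if its set $Q_t$ becomes empty. In one last round, evaluate the outputs and return the best.

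One copy has $0\le\lambda-\min_Qf\le\varepsilon/4$. For that copy, (F5) gives $\mathbb E\pi_t\le2d/J$. By Markov's inequality,
$$\mathbb P[4\rho>\varepsilon/4]\le\frac{CTd}{\varepsilon^2\sqrt J}\le\gamma,$$
since $T$ will be polynomial in $d/\varepsilon$. It remains to satisfy (A) and (B) with $\mathcal E\le\varepsilon/12$. All constants hidden below are universal.

**The case $p\ge2$.** Take $Q=\mathcal B$, $\omega=\frac12\|\cdot\|_2^2$ and $\bar\omega=\frac12n^{1-2/p}$. Let $\xi_t=\xi$ be centered Gaussian with covariance $\varsigma^2I$, where $\varsigma^2=4\eta^2\delta/\ln J$. Let $\zeta_t=0$, and let $\nu_t$ be the law of $(1-\eta)x_t+\eta z_t+\xi$.

At a serious step, strong convexity gives $\|z_{t+1}-z_t\|_2^2\le2\delta$. The second moment in (B) is therefore
$$\exp\big(\eta^2\|z_{t+1}-z_t\|_2^2/\varsigma^2\big)\le\sqrt J.$$
For both vectors and matrices, $\mathbb E\|\xi\|^2\le n^{2/p}\,\mathbb E\|\xi\|_\infty^2\le C\varsigma^2n^{2/p}(d/n)\ln(2d)$. Hence
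$$\mathcal E=\tilde O\Big(\big(d/(T^3L)\big)^{(1+\kappa)/2}\Big),$$
and $T=\tilde O(1+P)$ suffices.

**The case of $\ell_p$ with $p<2$.** The map $x(z',z'')=d^{1/q}(z'-z'')$ sends the simplex of $\mathbb R^{2d}$ onto a set containing $\mathcal B$. Let $Q$ be the preimage of $\mathcal B$ in the simplex. The function $d^{-(1+\kappa)/q}f(x(\cdot))$ satisfies (4.1) in the $\ell_1$ norm. We apply the method to it, with $\varepsilon$ replaced by $\varepsilon d^{-(1+\kappa)/q}$. It suffices to achieve
$$\mathcal E=\tilde O\big(L^{-\kappa}T^{-(1+5\kappa)/2}\big).\tag{D.1}$$

Take $\omega(z)=\sum_kz_k\ln z_k$ and $\bar\omega=\ln(2d)$. With the maximum taken coordinatewise, set
$$w_t=\sqrt\delta\,\max_{i\le t}z_i,\qquad\beta=\frac{36\eta^2\sqrt\delta}{\ln J},\qquad r=\Big\lfloor\frac{\ln J}{4\ln(2d+1)}\Big\rfloor\ge1,\qquad\beta'=\frac{3\eta\delta}r.$$

For $w\ge0$, let $Y(w)$ have independent coordinates $\beta\cdot\mathrm{Poisson}(w_k/\beta)$, and let $Y'$ denote an independent copy of $Y$. A Poisson variable $Z$ with mean $m$ has $\mathbb E|Z-m|\le2m$ and variance $m$. Hölder's inequality gives $\mathbb E|Z-m|^{1+\kappa}\le2m$. Summing over coordinates,
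$$e\big(\pm(Y(w)-w)\big)\le8\beta^\kappa\|w\|_1.\tag{D.2}$$

Let $\xi_t$ be distributed as $Y(w_t)-Y'(w_t)$. Let $\nu_t$ be the law of
$$(1-\eta)x_t+\eta z_t+\xi_t+\beta'(u_1+\dots+u_r),\tag{D.3}$$
where the $u_i$ are independent and uniform on the set consisting of $0$ and the $2d$ basis vectors.

*Property (A).* Since $w_t$ is nondecreasing, the $\xi_t$ can be realized with independent increments. By (D.2), their total cost is at most $16\beta^\kappa\|w_{2T}\|_1$.

We bound this norm by the Rademacher–Menshov dyadic argument. Each $\sqrt{z_t}-\sqrt{z_0}$ is a sum of increments over dyadic time intervals, with at most one interval of each length. For a fixed length, (F4) shows that the squared Euclidean norms of all these increments total at most $\bar\omega$. The coordinatewise maximum of their absolute values thus has norm at most $\sqrt{\bar\omega}$. Hence
$$\|w_{2T}\|_1=\sqrt\delta\,\big\|\max_t\sqrt{z_t}\big\|_2^2\le\sqrt\delta\,\big(1+\sqrt{\bar\omega}\log_2(4T)\big)^2.$$

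*Property (B).* At a serious step, (F4) gives $\|\sqrt{z_{t+1}}-\sqrt{z_t}\|_2^2\le\delta$. Write $\eta(z_{t+1}-z_t)=h+h'$, where $h$ collects the coordinates with $z_{t+1,k}\le4z_{t,k}$. Factoring each coordinate as a difference of squares gives, with the convention $0/0=0$,
$$\sum_k\frac{h_k^2}{z_{t,k}}\le9\eta^2\delta,\qquad\|h\|_1\le3\eta\sqrt\delta,\qquad h'\ge0,\qquad\|h'\|_1\le3\eta\delta.$$
Let $u_i'$ equal the $k$th basis vector with probability $h_k'/(3\eta\delta)$, and $0$ otherwise. Let $h_\pm$ be the positive and negative parts of $h$. Using fresh independent variables, define the centered vector
$$\zeta_t=Y(h_+)-Y'(h_-)+\beta'(u_1'+\dots+u_r')-h-h'.$$

Then $x_{t+1}+\xi_t+\zeta_t$ has the form (D.3), with the means of $Y,Y'$ raised to $w_t+h_\pm$ and with $u_i$ replaced by $u_i'$. Raising a Poisson mean from $m$ to $m+m'$ gives a density with second moment $e^{m'^2/m}$. Passing to a function of the variables cannot increase this moment. So the second moment in (B) is at most
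$$\exp\Big(\sum_k\frac{h_k^2}{\beta w_{t,k}}\Big)(2d+1)^r\le J^{1/4}\cdot J^{1/4}.$$
By (D.2) and subadditivity,
$$e(\zeta_t)\le8\beta^\kappa\|h\|_1+4r(2\beta')^{1+\kappa}\le\eta\big(24\sqrt\delta\,\beta^\kappa+48\,\delta\beta'^\kappa\big).$$

Both properties therefore hold with
$$\mathcal E=\tilde O\big(\sqrt\delta\,\beta^\kappa+\delta\beta'^\kappa\big)=\tilde O\Big(L^{-\kappa}\big(T^{-(1+5\kappa)/2}+T^{-1-2\kappa}\big)\Big).$$
Since $\kappa\le1$, the first term dominates, which proves (D.1). ∎
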